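\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\dd}{\mathrm{d}}

\title{Joint Communication and Channel Discrimination Without the Message:\\
When a Pilot Is Optimal on Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transmitter sends a codeword to a receiver over a complex Gaussian channel, under a power constraint and without feedback. A sensor observes the codeword in Gaussian noise through one of two known nonzero gains and must identify the gain. It knows the codebook but not the message. We determine the optimal trade-off between the rate and the two discrimination error exponents when the sensor's signal-to-noise ratio (SNR) is at most the receiver's and the angle between the gains is at least an explicit threshold. Opposite phases always meet the threshold, which tends to $90^\circ$ as the sensor's SNR tends to zero. In this range, no code improves on a deterministic pilot followed by a capacity-achieving code of the least possible power. At acute angles and small rates, some codes do. For arbitrary multi-antenna Gaussian channels, a pilot is optimal to first order in the sensor's SNR. The same converse gives the exact error exponent of one specially protected bit on a Gaussian channel, at every rate up to capacity.
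\end{abstract}

\section{Introduction}
Three terminals take part in the problem studied here. A transmitter maps a message $W$ to a codeword $X^n$. A receiver observes a noisy version $Y^n$ and must recover $W$. A sensor observes $Z^n$, the output of one of two channels indexed by a fixed unknown $\theta\in\{0,1\}$, and must recover $\theta$. Wu and Joudeh \cite{WJ} found the optimal trade-off between the rate and the two sensing error exponents for discrete memoryless channels, assuming that the sensor is given $W$.

We remove that assumption. The result is the bi-static form of joint communication and sensing (JCAS), in which the sensor is located away from the transmitter. A sensor that knows $W$ tests two product distributions, and only the type of the codeword matters. Without $W$, it tests two mixtures with exponentially many components, and the whole geometry of the codebook matters.

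The designer now has many options. One can insert a pilot, let the sensor decode part of the message, shape the spectrum, or keep the two images of the codebook far apart. Choosing among them requires a converse that holds for every codebook. This paper gives such a converse for Gaussian channels.

\subsection{Related work}
The sensor that knows the message was studied in \cite{JW,WJ,Chang,SL}. Chang, Wang, Erdo\u{g}an and Bloch \cite{Chang} also posed the bi-static problem, for finite alphabets and with the receiver acting as the sensor. They gave inner bounds and left the optimal region open. Weinberger and Merhav \cite{WM} derived random coding and expurgated exponents for detecting the channel from an unknown codeword. Khabbazi Oskouei and Mancini \cite{OM} recently treated a quantum sensor without the message. They give inner bounds and one exactly solved example, and their general outer bound is the region of a sensor that knows the message.

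A related line of work is unequal error protection. Borade, Nakibo\u{g}lu and Zheng \cite{BNZ} showed that, without feedback, a single special \emph{bit} has exponent zero at capacity. For a single special \emph{message} on the Gaussian channel, Nazer, Shkel and Draper \cite{NSD} found the exponent at every rate. There, one of the two hypotheses is a single codeword. Special bits below capacity were treated in \cite{NGZC} for variable-length codes with feedback. To our knowledge, the exponent of a special bit for Gaussian block codes was not known at any rate strictly between zero and capacity.

\subsection{Contribution and comparison}
Theorem~\ref{thm:main} gives the exact trade-off for single-antenna channels whose sensing gains satisfy the angle condition \eqref{eq:cond}. The region is attained by a pilot and an energy detector. Section~\ref{sec:criteria} specializes it to the minimax and Neyman-Pearson criteria, and shows that the formula fails at every acute angle. Section~\ref{sec:mimo} treats multiple antennas. It solves the problem in which the receiver must find the sign of its own channel matrix, gives the exponent of a fixed number of special bits, and bounds what any code can gain over a pilot for arbitrary matrices.

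Like the converse of Shannon, Gallager and Berlekamp \cite{SGB} used in \cite{WJ}, ours constructs an output that is not too unlikely under either hypothesis. We obtain it by generating the two output mixtures from one Brownian motion and interpolating between them. The cost of the interpolation is then bounded by the power that the code does not need for its rate.

The tools are borrowed. They are stochastic localization \cite{Eldan,EM}, couplings through a common Brownian motion \cite{EMZ,AXY}, the use of drift energy to bound a change of measure \cite{Lehec}, and the relations between information and estimation error \cite{GSV,GWSV}. Deviations of posterior covariances were used to measure an entropy deficit in \cite{EMi}. What we add is the error bound in Lemma~\ref{lem:test} and its exact match with the power budget in Lemma~\ref{lem:budget}.

\subsection{Notation}
Logarithms are natural and $|u|$ is the Euclidean norm. In the converse proofs we multiply all signals by $\sqrt2$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that the noise $N$ is standard normal. For real vectors and matrices we then write
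\[
\|u\|^2=\frac{|u|^2}{2n},\qquad \ntr A=\frac{\operatorname{tr}A}{2n},\qquad \|A\|^2=\ntr(AA^{\mathsf T}).
\]
A symmetric matrix is split into its positive and negative parts as $A=A^+-A^-$. Thus $\|A\|^2=\|A^+\|^2+\|A^-\|^2$.

\section{Problem Setting}
The channels are
\begin{equation}\label{eq:model}
Y_i=gX_i+N_i',\qquad Z_i=h_\theta X_i+N_i,\qquad i=1,\dots,n,
\end{equation}
where $g,h_0,h_1$ are known nonzero complex numbers, $h_0\ne h_1$, and each noise sequence is i.i.d.\ $\mathcal{CN}(0,1)$. Every codeword satisfies $|x^n|^2\le nP$, with $P>0$. We put $s=|g|^2$ and $b=\max\{|h_0|,|h_1|\}$, and let $\phi\in[0,\pi]$ be the angle between $h_0$ and $h_1$. The capacity is $C=\log(1+sP)$.

\subsection{Codes and error probabilities}
An $(n,M_n)$-code consists of codewords $x^n(1),\dots,x^n(M_n)$, a decoder $\varphi_n(Y^n)$, and a test $\psi_n(Z^n)\in\{0,1\}$. The test does not take the message as an argument. Following \cite{WJ}, errors are measured for the worst message:
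\[
p_{\mathrm e,n}=\max_w\Prb[\varphi_n(Y^n)\ne w\mid W=w],\qquad
\varepsilon_{\theta,n}=\max_w\Prb[\psi_n(Z^n)\ne\theta\mid\theta,W=w].
\]
Averaging over messages gives the same results, since a quarter of the codewords have all three errors within four times their averages.

\subsection{Rate-exponent region}
\begin{definition}
A tuple $(R,E_0,E_1)$ is achievable if there is a sequence of $(n,M_n)$-codes with $p_{\mathrm e,n}\to0$, $\log M_n\ge nR-o(n)$, and $\varepsilon_{\theta,n}\le e^{-nE_\theta+o(n)}$ for $\theta=0,1$. The region $\mathcal R$ is the set of achievable tuples with $R\ge0$ and $E_0,E_1>0$.
\end{definition}
Requiring positive exponents excludes constant tests. Every tuple in $\mathcal R$ has $R\le C$.

\section{Main Result}
For $R\in[0,C]$, the least power that supports rate $R$ and the power left over are
\[
v=\frac{e^R-1}{s},\qquad \alpha=P-v.
\]
For $\lambda\in[0,1]$, let $\sigma_0,\sigma_1,\rho>0$ solve
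\begin{equation}\label{eq:sigma}
\sigma_0+|h_0|^2v\sigma_0^2=\sigma_1+|h_1|^2v\sigma_1^2=\rho,\qquad
\frac{1-\lambda}{\sigma_0}+\frac{\lambda}{\sigma_1}=1.
\end{equation}
Each $\sigma_\theta$ increases from $0$ to $\infty$ with $\rho$, so the solution is unique and continuous in $(\lambda,v)$. Define
\[
\Theta=|h_0-h_1|^2\alpha,\qquad
J_\theta=|h_\theta|^2v(\sigma_\theta-1)^2+\sigma_\theta-1-\log\sigma_\theta,
\]
\[
\bar E_0(\lambda)=\lambda^2\Theta+J_0,\qquad \bar E_1(\lambda)=(1-\lambda)^2\Theta+J_1 .
\]

\begin{theorem}\label{thm:main}
Let $R\in[0,C]$ and $E_0,E_1>0$, and suppose that
\begin{equation}\label{eq:cond}
\cos\phi\le-\sqrt\mu,\qquad\text{where}\quad \mu=\frac{b^2(1+sv)}{s(1+b^2v)} .
\end{equation}
Then $(R,E_0,E_1)\in\mathcal R$ if and only if
\[
E_0\le\bar E_0(\lambda)\quad\text{and}\quad E_1\le\bar E_1(\lambda)
\]
for some $\lambda\in[0,1]$. The ``if'' part holds without \eqref{eq:cond}.
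\end{theorem}
The proof is in Section~\ref{sec:proof} and rests on the bounds of Section~\ref{sec:disc}.

\subsection{Insights and examples}
The terms in $\Theta$ come from a pilot of energy $n\alpha$. The terms $J_\theta$ come from measuring the energy of the received data. The optimal sensor therefore needs no knowledge of the data codebook beyond its power.

Condition \eqref{eq:cond} forces $\mu\le1$, that is, $b\le|g|$. In that case $\mu$ is nondecreasing in $R$, so the condition at $R=C$ yields the entire region. For $\phi=\pi$, the condition is just $b\le|g|$.

\begin{example}
Let the receiver's SNR $sP$ be $10$ dB. If the sensor's larger SNR $b^2P$ is $-10$ dB, the theorem gives all of $\mathcal R$ for $\phi\ge109^\circ$, whatever the ratio $|h_0|/|h_1|$. At $-20$ dB it does so for $\phi\ge96^\circ$.
\end{example}

\begin{example}
If $|h_0|=|h_1|$, then $\sigma_\theta=1$ and $J_\theta=0$. Under \eqref{eq:cond} the region is
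\[
\sqrt{E_0}+\sqrt{E_1}\le|h_0-h_1|\sqrt{P-(e^R-1)/s}.
\]
A sensor that knew the message would attain $|h_0-h_1|\sqrt P$ at every rate. Without the message, all the power needed for communication is lost to sensing. For $h_0=-h_1=g$, the best common exponent is $e^C-e^R$.
\end{example}

\section{Channel Discrimination}\label{sec:disc}
This section bounds the errors of any test between two Gaussian mixtures. The rate plays no role yet.

Let $V$ be a finitely supported random vector, possibly with independent isotropic Gaussian noise added. Observe it as $\xi_t=tV+B_t$, where $B$ is an independent standard Brownian motion. The value $\xi_t$ is a sufficient statistic for the path up to time $t$, and is equivalent to $\sqrt tV+N$. Let $m_t[V]$ and $\Gamma_t[V]$ be the posterior mean and covariance.

We use the following standard facts \cite{LS,EM,GSV}. The innovation $\tilde B_t=\xi_t-\int_0^tm_u\,\dd u$ is a standard Brownian motion, $m_t\to V$ almost surely and in $L^2$, and
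\begin{equation}\label{eq:facts}
\dd m_t=\Gamma_t\,\dd\tilde B_t,\qquad
\frac{\dd}{\dd t}\E\Gamma_t=-\E\Gamma_t^2,\qquad
\frac1nI(V;\xi_T)=\int_0^T\E\ntr\Gamma_t\,\dd t .
\end{equation}
As a function of $\xi_t$, the mean $m_t$ has the bounded Jacobian $\Gamma_t$. Hence $\dd\xi_t=m_t\,\dd t+\dd\tilde B_t$ has a unique pathwise solution, and $\xi$ and $\tilde B$ are causal functions of each other.

We \emph{couple} two such vectors $Z_0,Z_1$ by solving their equations with the same $\tilde B$. Each observation process is then a causal function of the other. Put
\[
D_\tau=m_\tau[Z_0]-m_\tau[Z_1],\qquad D=Z_0-Z_1,\qquad Q=\int_0^\infty\|D-D_\tau\|^2\,\dd\tau .
\]
By the It\^o isometry and Fubini's theorem, for any $\rho>0$,
\begin{equation}\label{eq:iso}
\E\big[\|D\|^2+\rho Q\big]=\|\E Z_0-\E Z_1\|^2+\int_0^\infty(1+\rho\tau)\,\E\big\|\Gamma_\tau[Z_0]-\Gamma_\tau[Z_1]\big\|^2\dd\tau .
\end{equation}

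Suppose that $Z=AX+\sqrt\sigma N$ with scalars $A,\sigma>0$. Observing $Z$ up to time $\tau$ amounts to observing $X$ up to time $t=A^2\tau/(1+\sigma\tau)$. Given $X$ and $\xi_\tau$, the vector $Z$ is Gaussian with mean $(AX+\sigma\xi_\tau)/(1+\sigma\tau)$ and covariance $\sigma I/(1+\sigma\tau)$. Therefore
\begin{equation}\label{eq:cov}
\Gamma_\tau[Z]=\frac{\sigma}{1+\sigma\tau}I+\frac{A^2}{(1+\sigma\tau)^2}\,\Gamma_t[X].
\end{equation}

The next lemma bounds the cost of a shift that is only gradually revealed. Its proof is in the appendix.

\begin{lemma}\label{lem:shift}
Let $Z$ be Gaussian with covariance $\sigma I$, and let $\xi_\tau=\tau Z+B_\tau$. Let $\Phi_\tau$ be a continuous process adapted to $\xi$, with limit $\Phi$. Suppose that, with probability at least $\pi_0>0$,
\[
Z+\Phi\in\mathcal A\qquad\text{and}\qquad \frac{|\Phi|^2}{\sigma}+\int_0^\infty|\Phi-\Phi_\tau|^2\,\dd\tau\le\Lambda .
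\]
Then $\Prb[Z\in\mathcal A]\ge\frac{\pi_0}{2}\exp\{-\Lambda/2-\sqrt{2\Lambda/\pi_0}\}$.
\end{lemma}

Now consider, for infinitely many $n$, finitely supported random signals $U_0,U_1$ and a test. We say that the test has exponents $(E_0,E_1)$ if, applied to $u+N$, it fails to output $\theta$ with probability at most $e^{-nE_\theta+o(n)}$, uniformly over $u$ in the support of $U_\theta$.

\begin{lemma}\label{lem:test}
Let $U_\theta\in\mathbb R^{2n}$ have constant norm $\|U_\theta\|^2=S_\theta$, and let a test have exponents $(E_0,E_1)$. Fix $\sigma_0,\sigma_1,\rho>0$ and couple the vectors $Z_\theta=\sigma_\theta U_\theta+\sqrt{\sigma_\theta}N$. Suppose that $\limsup_n\E[\|D\|^2+\rho Q]\le F<\infty$.

Then there are $d,r\ge0$ with $d+\rho r\le F$ such that, for every $\omega\in[0,1]$, at least one of $E_0\le c_0$ and $E_1\le c_1$ holds. Here
\begin{equation}\label{eq:c}
c_\theta=(\omega-\theta)^2\Big(\frac d{\sigma_\theta}+r\Big)+\Big(1-\frac1{\sigma_\theta}\Big)z+(1-\sigma_\theta)S_\theta-\log\sigma_\theta ,
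\end{equation}
with $z=(1-\omega)z_0+\omega z_1-\omega(1-\omega)d$ and $z_\theta=\sigma_\theta+\sigma_\theta^2S_\theta$.
\end{lemma}

\begin{proof}
The pairs $(\|D\|^2,Q)$ are tight, so they converge in law along a subsequence. By Fatou's lemma, the support of the limit contains a point $(d,r)$ with $d+\rho r\le F$. Also, $\|Z_\theta\|^2\to z_\theta$ in probability. For $\delta>0$, let $\mathcal G$ be the event that $\|D\|^2,Q,\|Z_0\|^2,\|Z_1\|^2$ are within $\delta$ of $d,r,z_0,z_1$. Its probability stays bounded away from zero along the subsequence.

Apply the test to
\[
Z=(1-\omega)Z_0+\omega Z_1=Z_\theta+(\theta-\omega)D\qquad(\theta=0,1).
\]
On $\mathcal G$ we have $\|Z\|^2=z+O(\delta)$. For some $\theta$ and infinitely many $n$, the test outputs $1-\theta$ on at least half of $\mathcal G$. Let $\mathcal A$ be the set of $y$ for which the test outputs $1-\theta$ and $\|y\|^2$ lies in this $O(\delta)$ interval around $z$.

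Realize the coupling by first drawing $U_\theta$, then $Z_\theta$ and its observation process, and computing the other process from it. For some $u$, the chosen half of $\mathcal G$ has conditional probability at least $\Prb[\mathcal G]/2$ given $U_\theta=u$. Under this conditioning $Z_\theta$ is Gaussian. Lemma~\ref{lem:shift} with $\Phi_\tau=(\theta-\omega)D_\tau$ gives
\[
\Prb[\sigma_\theta u+\sqrt{\sigma_\theta}N\in\mathcal A]\ge
\exp\Big\{-n\Big[(\omega-\theta)^2\Big(\frac d{\sigma_\theta}+r\Big)+O(\delta)\Big]-o(n)\Big\}.
\]
The density of $u+N$ divided by that of $\sigma_\theta u+\sqrt{\sigma_\theta}N$, at the point $y$, equals
\[
\exp\big\{-n\big[(1-1/\sigma_\theta)\|y\|^2+(1-\sigma_\theta)S_\theta-\log\sigma_\theta\big]\big\}.
\]
Since $\mathcal A$ is an error event for $u$, we get $E_\theta\le c_\theta+O(\delta)$. Let $\delta\to0$ along a sequence on which $\theta$ is constant.
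\end{proof}

\begin{corollary}\label{cor:simple}
Let $U_0,U_1$ have any common dimension and any norms, and let a test have exponents $E_0,E_1>0$. Couple the vectors $U_\theta+N$. Then
\[
\big(\sqrt{E_0}+\sqrt{E_1}\big)^2\le\limsup_n\Big\{\|\E U_0-\E U_1\|^2+\int_0^1(1-t)\,\E\big\|\Gamma_t[U_0]-\Gamma_t[U_1]\big\|^2\dd t\Big\},
\]
where the two covariances are jointly defined through \eqref{eq:cov}.
\end{corollary}

\begin{proof}
Take $\sigma_0=\sigma_1=\rho=1$. The density ratio above is $1$, so the proof of Lemma~\ref{lem:test} needs no condition on the norms of $U_\theta$ or $Z_\theta$, and $c_\theta\le(\omega-\theta)^2F$. Choose $\omega=\sqrt{E_0}/(\sqrt{E_0}+\sqrt{E_1})$. Evaluate $F$ by \eqref{eq:iso} and \eqref{eq:cov}, with $t=\tau/(1+\tau)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Fix $\lambda$ and the solution of \eqref{eq:sigma}. Write $p=1/\sigma_0$, $q=1/\sigma_1$ and $\kappa=q-p$. Then
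\begin{equation}\label{eq:pq}
1-p=\lambda\kappa,\qquad q-1=(1-\lambda)\kappa .
\end{equation}

\subsection{Achievability}
Use $n+1$ complex symbols. The first $n$ carry a code whose words all have energy $nv$. Such codes achieve rate $\log(1+sv)=R$ with vanishing maximal error \cite{Shannon}. The last symbol is the pilot $\sqrt{n\alpha}$. The sensor computes
\[
L=|Z_{n+1}-h_0\sqrt{n\alpha}|^2-|Z_{n+1}-h_1\sqrt{n\alpha}|^2+\kappa\sum_{i=1}^n|Z_i|^2
\]
and outputs $1$ if $L>n[(2\lambda-1)\Theta+\kappa\rho]$.

By \eqref{eq:pq}, $(\lambda-\theta)\kappa=1-1/\sigma_\theta$. A Gaussian integral then gives, under hypothesis $\theta$ and for every message,
\[
\frac1n\log\E\,e^{(\lambda-\theta)L}=-\lambda(1-\lambda)\Theta+\log\sigma_\theta+|h_\theta|^2v(\sigma_\theta-1).
\]
The Chernoff bound on $\varepsilon_{\theta,n+1}$ therefore has exponent
\[
(\lambda-\theta)^2\Theta+(1-1/\sigma_\theta)\rho-\log\sigma_\theta-|h_\theta|^2v(\sigma_\theta-1).
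\]
Substituting $\rho$ from \eqref{eq:sigma} shows that this is $\bar E_\theta(\lambda)$.

\subsection{Converse}
We first account for the power of a code. A Gaussian input of power $v$ would have posterior covariance $\gamma_tI$, with $\gamma_t=v/(1+vt)$. For a finitely supported $X\in\mathbb R^{2n}$, define
\[
\Delta_t=\Gamma_t[X]-\gamma_tI,\qquad k_T(t)=\Big(1-\frac tT\Big)(1+vt),\qquad
\beta^\pm(T)=\int_0^Tk_T(t)\,\E\|\Delta_t^\pm\|^2\,\dd t .
\]

\begin{lemma}\label{lem:budget}
For $v\ge0$ and $s>0$,
\begin{equation}\label{eq:budget}
\E\|X\|^2-v=\|\E X\|^2+\beta^+(s)+\beta^-(s)+\frac{1+sv}{s}\Big(\frac1nI(X;\sqrt sX+N)-\log(1+sv)\Big).
\end{equation}
Moreover, for $0<T\le s$,
\begin{equation}\label{eq:mono}
\beta^+(T)\le\beta^+(s),\qquad \beta^-(T)\le\frac{T(1+sv)}{s(1+Tv)}\,\beta^-(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(t)=\E\ntr\Delta_t$. By \eqref{eq:facts} and $\gamma'=-\gamma^2$, we have $f'=-2\gamma f-\E\|\Delta_t\|^2$. Also $k_s'-2\gamma k_s=-(1+sv)/s$. Integrating $(k_sf)'$ over $[0,s]$ gives
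\begin{equation}\label{eq:ode}
f(0)=\int_0^sk_s(t)\,\E\|\Delta_t\|^2\,\dd t+\frac{1+sv}{s}\int_0^sf(t)\,\dd t .
\end{equation}
This is \eqref{eq:budget}, by the last identity in \eqref{eq:facts}.

The first bound in \eqref{eq:mono} follows from $k_T\le k_s$. For the second, let $t<t'$ and $c=(1+vt)/(1+vt')$. Estimate $X$ at time $t'$ by
\[
m_t+\gamma_{t'}\big(\xi_{t'}-\xi_t-(t'-t)m_t\big).
\]
Given $\xi_t$, its error has second-moment matrix $c^2\Gamma_t+\gamma_{t'}^2(t'-t)I=\gamma_{t'}I+c^2\Delta_t$. The posterior mean does at least as well, so $\E[\Delta_{t'}\mid\xi_t]\preceq c^2\Delta_t$.

The map $A\mapsto\|A^-\|^2$ is the squared distance to the positive semidefinite cone. It is convex and nonincreasing in the semidefinite order. By Jensen's inequality, $(1+vt)^4\,\E\|\Delta_t^-\|^2$ is therefore nondecreasing in $t$.

Now $\beta^-(T)$ integrates this function against the weight $(1-t/T)^+(1+vt)^{-3}$, whose total mass is $T/(2(1+Tv))$. The ratio of the weights for $T$ and for $s$ is nonincreasing in $t$. Hence the normalized average for $T$ is at most that for $s$, which is the claim.
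\end{proof}

The next lemma chooses the interpolation point so that both bounds of Lemma~\ref{lem:test} match the achievable exponents.

\begin{lemma}\label{lem:steer}
Let $|h_0|\le|h_1|$, $S_\theta=|h_\theta|^2P$ and $F=\alpha|\sigma_0h_0-\sigma_1h_1|^2$. If $d,r\ge0$ and $d+\rho r\le F$, then some $\omega\in[0,1]$ gives both $c_0\le\bar E_0(\lambda)$ and $c_1\le\bar E_1(\lambda)$. For $\lambda\in\{0,1\}$ one can take $\omega=\lambda$.
\end{lemma}

\begin{proof}
Put $A_\theta=\sigma_\theta|h_\theta|$. From \eqref{eq:sigma} we get $p\le1\le q$, $A_0\le A_1$ and $1/\rho\le p$. Since $z_\theta=\rho+A_\theta^2\alpha$, the difference $\chi=z_1-z_0=(A_1^2-A_0^2)\alpha$ is nonnegative.

For $y\in[0,1]$, set
\[
x_0=1+y(q-1),\qquad x_1=1-y(1-p),\qquad \omega=\lambda x_0 .
\]
By \eqref{eq:pq}, $1-\omega=(1-\lambda)x_1$, so $\omega\in[0,1]$. Substitution in \eqref{eq:c} gives $c_\theta=J_\theta+(\lambda-\theta)^2\Theta_\theta$, where
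\begin{align*}
\Theta_0&=\kappa^2A_0^2\alpha+x_0\kappa\chi+(x_0^2-\kappa x_0)d+x_0^2r,\\
\Theta_1&=\kappa^2A_1^2\alpha+x_1\kappa\chi+(x_1^2+\kappa x_1)d+x_1^2r .
\end{align*}
We must show that $\Theta_0,\Theta_1\le\Theta$ for some $y$. Expanding $\Theta=\alpha|p\sigma_0h_0-q\sigma_1h_1|^2$ yields
\[
\Theta=pqF+\kappa^2A_0^2\alpha+q\kappa\chi=pqF+\kappa^2A_1^2\alpha+p\kappa\chi .
\]
With $\zeta=p(F-d)\ge r$, it follows that
\begin{align*}
\Theta_0-\Theta&\le(x_0-q)\big(\kappa\chi+(x_0+p)d\big)+(x_0^2-q)\zeta,\\
\Theta_1-\Theta&\le(x_1-p)\big(\kappa\chi+(x_1+q)d\big)+(x_1^2-q)\zeta .
\end{align*}
Because $p\le x_1\le1\le x_0\le q$, we have $x_0^2-q\le(x_0+p)(x_0-1)$ and $x_1^2-q\le(x_1+q)(x_1-1)$. Hence
\begin{align*}
\Theta_0-\Theta&\le(q-1)(x_0+p)\Big[y\zeta-(1-y)\Big(d+\frac{\kappa\chi}{x_0+p}\Big)\Big],\\
\Theta_1-\Theta&\le(1-p)(x_1+q)\Big[(1-y)\Big(d+\frac{\kappa\chi}{x_1+q}\Big)-y\zeta\Big].
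\end{align*}
Choose $y$ with $y\zeta=(1-y)\big(d+\kappa\chi/(p+q)\big)$. Since $x_0+p\le p+q\le x_1+q$, both brackets are nonpositive.
\end{proof}

Now let $(R,E_0,E_1)\in\mathcal R$. By symmetry, assume $|h_0|\le|h_1|$. After appending one symbol that the decoder and the test ignore, we may assume that every codeword has $\|x\|^2=P$. Let $X$ be the codeword of a uniform message, and write $\beta^\pm=\beta^\pm(s)$. Fano's inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:spare}
\|\E X\|^2+\beta^++\beta^-\le\alpha+o(1).
\end{equation}

Take $U_\theta=h_\theta X$ and couple the vectors $Z_\theta$ of Lemma~\ref{lem:test}. Up to a rotation, $Z_\theta=A_\theta X+\sqrt{\sigma_\theta}N$. Let $T_\theta=A_\theta^2/\sigma_\theta=|h_\theta|^2\sigma_\theta$. Since $T_\theta(1+vT_\theta)=|h_\theta|^2\rho$ and $\sigma_1\le1$, we have $T_0\le T_1\le b^2\le s$. Define
\[
\eta_\theta(\tau)=\sqrt{1+\rho\tau}\,\Big(\Gamma_\tau[Z_\theta]-\frac{\rho}{1+\rho\tau}I\Big),\qquad
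\|\eta\|_*^2=\int_0^\infty\E\|\eta(\tau)\|^2\,\dd\tau .
\]
By \eqref{eq:cov} and $\rho=\sigma_\theta+A_\theta^2v$, the matrix in parentheses is an orthogonal conjugate of $A_\theta^2\Delta_t/(1+\sigma_\theta\tau)^2$, where $t=A_\theta^2\tau/(1+\sigma_\theta\tau)$. This change of variable satisfies
\[
\dd t=\frac{A_\theta^2\,\dd\tau}{(1+\sigma_\theta\tau)^2},\qquad
k_{T_\theta}(t)=\frac{1+\rho\tau}{(1+\sigma_\theta\tau)^2}.
\]
Thus $\|\eta_\theta^\pm\|_*^2=A_\theta^2\beta^\pm(T_\theta)$. By \eqref{eq:mono},
\[
\|\eta_\theta^+\|_*^2\le A_\theta^2\beta^+,\qquad \|\eta_\theta^-\|_*^2\le A_\theta^2\mu\beta^- .
\]

Two positive semidefinite matrices have a nonnegative inner product. So only parts of opposite sign can make the inner product of $\eta_0$ and $\eta_1$ negative. The Cauchy-Schwarz inequality gives
\begin{align*}
\|\eta_0-\eta_1\|_*^2&\le(A_0^2+A_1^2)(\beta^++\beta^-)+4A_0A_1\sqrt{\mu\beta^+\beta^-}\\
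&\le\big(A_0^2+A_1^2+2\sqrt\mu A_0A_1\big)(\beta^++\beta^-)\\
&\le|\sigma_0h_0-\sigma_1h_1|^2(\beta^++\beta^-),
\end{align*}
where the last step is \eqref{eq:cond}. Combining this with \eqref{eq:iso} and \eqref{eq:spare},
\[
\E\big[\|D\|^2+\rho Q\big]=|\sigma_0h_0-\sigma_1h_1|^2\|\E X\|^2+\|\eta_0-\eta_1\|_*^2
\le\alpha|\sigma_0h_0-\sigma_1h_1|^2+o(1).
\]

Lemmas~\ref{lem:test} and~\ref{lem:steer} now show that every $\lambda\in[0,1]$ satisfies $E_0\le\bar E_0(\lambda)$ or $E_1\le\bar E_1(\lambda)$. These conditions define two closed sets that cover $[0,1]$. Since $\bar E_0(0)=\bar E_1(1)=0$ and $E_0,E_1>0$, the first contains $1$ and the second contains $0$. The sets therefore intersect, which proves the converse. \qed

\section{Minimax and Neyman-Pearson}\label{sec:criteria}
\subsection{Minimax discrimination criterion}
Let $E(R)$ be the best exponent of $\max\{\varepsilon_{0,n},\varepsilon_{1,n}\}$ at rate $R$. Under \eqref{eq:cond}, Theorem~\ref{thm:main} gives
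\begin{equation}\label{eq:minimax}
E(R)=\max_{\lambda\in[0,1]}\min\{\bar E_0(\lambda),\bar E_1(\lambda)\}.
\end{equation}
As $b\to0$, condition \eqref{eq:cond} admits every obtuse angle. It cannot be extended to any acute angle.

\begin{proposition}\label{prop:acute}
If $\cos\phi>0$, then $E(R)=|h_0-h_1|^2P/4$ for all sufficiently small $R>0$. This is strictly larger than the right side of \eqref{eq:minimax}.
\end{proposition}

\begin{proof}
The stated value is optimal even for a known codeword. To attain it, fix $0<c<\cos\phi$. For small $R$, random selection and expurgation give $e^{nR}$ complex codewords of energy $nP$ whose pairwise inner products have modulus at most $cnP$. For distinct codewords,
\[
|h_0x-h_1x'|^2\ge nP\big(|h_0-h_1|^2+2|h_0h_1|(\cos\phi-c)\big).
\]
Let the sensor find the nearest point of the form $h_\theta x$. By the union bound, each error is at most
\[
e^{-n|h_0-h_1|^2P/4}\big(1+e^{n(R-|h_0h_1|P(\cos\phi-c)/2)}\big).
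\]
The second factor is bounded for small $R$. The union bound also gives $p_{\mathrm e,n}\to0$ when $R<sP(1-c)/2$.

For the comparison, put $(w_0,w_1)=(1-\lambda,\lambda)$. Since $\sum_\theta w_\theta/\sigma_\theta=1$,
\[
\sum_\theta w_\theta J_\theta=\sum_\theta w_\theta\log\frac1{\sigma_\theta}+v\sum_\theta w_\theta|h_\theta|^2(1-\sigma_\theta)
\le\lambda(1-\lambda)\big(|h_0|-|h_1|\big)^2v ,
\]
by Jensen's inequality for the first sum and Cauchy-Schwarz for the second. Jensen's inequality is strict if $|h_0|\ne|h_1|$, $v>0$ and $0<\lambda<1$. In all cases with $v>0$, therefore, $\sum_\theta w_\theta\bar E_\theta(\lambda)<|h_0-h_1|^2P/4$.
\end{proof}

\subsection{Neyman-Pearson discrimination criterion}
Here we require only that $\varepsilon_{0,n}\to0$, and maximize the exponent of $\varepsilon_{1,n}$.

\begin{theorem}
For $R\in[0,C]$ satisfying \eqref{eq:cond}, the optimal exponent is
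\[
|h_0-h_1|^2\alpha+|h_1|^2v(\sigma-1)^2+\sigma-1-\log\sigma ,
\]
where $\sigma>0$ solves $\sigma+|h_1|^2v\sigma^2=1+|h_0|^2v$.
\end{theorem}

\begin{proof}
This value is $\bar E_1(0)$. It is approached by letting $\lambda\downarrow0$, and by letting the rate increase to $C$ if $R=C$.

For the converse, repeat Section~\ref{sec:proof} at $\lambda=0$ (which becomes $\lambda=1$ if the hypotheses are relabeled). By the last sentence of Lemma~\ref{lem:steer}, the vector $Z$ in the proof of Lemma~\ref{lem:test} is then the true output under $\theta=0$. As $\varepsilon_{0,n}\to0$, the test cannot output $1$ on half of $\mathcal G$. The other alternative holds, and gives $E_1\le\bar E_1(0)$.
\end{proof}

\section{Multiple Antennas and Unequal Error Protection}\label{sec:mimo}
Replace $g,h_0,h_1$ in \eqref{eq:model} by complex matrices $G\ne0,H_0,H_1$, with white unit noise and total energy at most $nP$ per codeword. Let $s_1\ge s_2\ge\cdots$ be the nonzero eigenvalues of $G^*G$. For a rate $R$ up to capacity, choose the water level $\nu\ge1/s_1$ so that
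\[
v_\ell=(\nu s_\ell-1)^+\quad\text{satisfies}\quad\sum_\ell\log(1+v_\ell)=R .
\]
The least power for rate $R$ is $v(R)=\sum_\ell v_\ell/s_\ell$. This function is convex with slope $\nu$. As before, $\alpha=P-v(R)$.

\subsection{An unknown sign, and special bits}
In unequal error protection, the encoder sends a pair $(j,w)$ over the channel $G$. The index $j$ takes a fixed number $K\ge2$ of values, and $w$ has rate $R$. The maximal error probability for $w$ must vanish. We seek the best exponent of the maximal error probability for $j$.

\begin{theorem}\label{thm:uep}
For every $G\ne0$ and every $R$ up to capacity, the following hold.
\begin{enumerate}
\item[(a)] If $H_0=-H_1=G$ and $E_0,E_1>0$, then $(R,E_0,E_1)\in\mathcal R$ if and only if $\sqrt{E_0}+\sqrt{E_1}\le2\sqrt{s_1\alpha}$. The same holds when, as in \cite{Chang}, the message must be decoded from $Z^n$ under both hypotheses.
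\item[(b)] The optimal exponent for the special index $j$ is $\dfrac{K}{2(K-1)}\,s_1\alpha$.
\end{enumerate}
\end{theorem}
In particular, one special bit on a scalar complex channel has exponent exactly $e^C-e^R$.

\begin{proof}
For achievability, send $w$ with power $v(R)$. In boundedly many extra symbols, spend energy $n\alpha$ on the strongest eigenmode. In (a) this is a pilot, from which the sign is decided before decoding. In (b) it is the $j$th vertex of a regular simplex. The received vertices have squared distance $2ns_1\alpha K/(K-1)$, which gives the exponent.

For the converse, let $X$ be the codeword of a uniform message in a reliable code of rate $R$, and let $U=GX$. Let $\Pi_\ell$ project onto the $2n$ real coordinates of eigenmode $\ell$, and put
\[
\Delta_t=\Gamma_t[U]-\sum_\ell\frac{v_\ell}{1+v_\ell t}\Pi_\ell,\qquad f_\ell(t)=\E\ntr(\Pi_\ell\Delta_t).
\]
The derivation of \eqref{eq:ode} applies to each mode, with $s=1$ and $v=v_\ell$. It gives
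\[
\E\|\Pi_\ell U\|^2-v_\ell=\|\Pi_\ell\E U\|^2+\int_0^1(1-t)(1+v_\ell t)\,\E\ntr(\Pi_\ell\Delta_t^2)\,\dd t+(1+v_\ell)\int_0^1f_\ell\,\dd t .
\]
Divide by $s_\ell$ and sum over $\ell$. The left side is at most $\alpha$. If $v_\ell>0$ then $(1+v_\ell)/s_\ell=\nu$. If $v_\ell=0$ then $1/s_\ell\ge\nu$ and $f_\ell\ge0$. The last terms therefore sum to at least $\nu\big(I(U;U+N)/n-R\big)\ge-o(1)$, by Fano's inequality. Hence
\begin{equation}\label{eq:ball}
\|\E U\|^2+\int_0^1(1-t)\,\E\|\Delta_t\|^2\,\dd t\le s_1\alpha+o(1).
\end{equation}

Couple the outputs of all the codes concerned through one Brownian motion. Each code then defines a point $(\E U,\sqrt{1-t}\,\Delta_t)$ of a common Hilbert space. Its squared norm is bounded by \eqref{eq:ball}, and the quantity in braces in Corollary~\ref{cor:simple} is the squared distance between two such points.

In (a), use the code and its negative. Their squared distance is at most $4s_1\alpha+o(1)$. In (b), use the $K$ codes obtained by fixing $j$. Among $K$ points of squared norm at most $a$, the average squared distance between distinct points is at most $2aK/(K-1)$. Apply the corollary to a closest pair, with $E_0=E_1$.
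\end{proof}

\subsection{Arbitrary sensing matrices}
Let $b=\max_\theta\|H_\theta\|_{\mathrm{op}}$ and $\Theta=\|H_0-H_1\|_{\mathrm{op}}^2\,\alpha$.

\begin{theorem}\label{thm:weak}
Let $G\ne0,H_0,H_1$ be arbitrary, let $R$ be at most capacity, and let $E_0,E_1>0$. If $(\sqrt{E_0}+\sqrt{E_1})^2\le\Theta$, then $(R,E_0,E_1)\in\mathcal R$. Conversely, every tuple in $\mathcal R$ satisfies
\[
\big(\sqrt{E_0}+\sqrt{E_1}\big)^2\le\Theta+8P\sqrt\nu\,b^3 .
\]
\end{theorem}
When both sensing matrices are scaled down, $\Theta$ scales as $b^2$. A pilot is thus optimal to first order in the sensor's SNR, with no condition on the geometry.

\begin{proof}
For achievability, send the pilot along a top right singular vector of $H_0-H_1$ and test that symbol alone.

For the converse, assume $b>0$, since otherwise $\mathcal R$ is empty. Let $X$ be the codeword of a uniform message, $\xi_t=tX+B_t$, and $\mathsf m(t)=\E\ntr\Gamma_t[X]$. For an integer $k\ge1$, some $t_0\in\{0,b^2,\dots,(k-1)b^2\}$ has
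\[
\mathsf m(t_0)-\mathsf m(t_0+b^2)\le P/k .
\]
We have $I(X;\xi_{t_0})\le nPt_0$. By Fano's inequality, $I(X;GX+N\mid\xi_{t_0})\ge n(R-Pt_0)-o(n)$. The conditional variance of $X$ must support this rate, so convexity of $v(\cdot)$ gives $\mathsf m(t_0)\ge v(R)-\nu Pt_0-o(1)$. Thus
\[
\E\|m_{t_0}[X]\|^2\le\alpha+\nu P(k-1)b^2+o(1).
\]

The test works for every codeword. We may therefore apply Corollary~\ref{cor:simple} to $U_\theta=H_\theta X$ with $X$ drawn from its posterior given any value of $\xi_{t_0}$. For that law, \eqref{eq:facts} shows that $\int_0^1\E\|\Gamma_t[U_\theta]\|^2\dd t$ is the normalized total variance of $\E[U_\theta\mid U_\theta+N]$. The observation $H_\theta X+N$ is a degraded version of $bX+N$. Averaged over $\xi_{t_0}$, this variance is therefore at most $b^2(\mathsf m(t_0)-\mathsf m(t_0+b^2))\le b^2P/k$.

Choose a value of $\xi_{t_0}$ for which the quantity in braces in Corollary~\ref{cor:simple} is at most its average. Since $\|H_0-H_1\|_{\mathrm{op}}\le2b$, we obtain
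\[
\big(\sqrt{E_0}+\sqrt{E_1}\big)^2\le\Theta+4b^4\nu P(k-1)+4b^2P/k .
\]
Take $k=\lceil1/(b\sqrt\nu)\rceil$.
\end{proof}

\section{Concluding Remarks}
Under condition \eqref{eq:cond}, a sensor without the message can do no better than use a pilot and the energy of the data. The reason is identity \eqref{eq:budget}. Any structure that separates a code from a Gaussian input consumes spare power, and in this range the same power does at least as much for the sensor when spent on a pilot.

Several cases are not settled here. For acute angles, Proposition~\ref{prop:acute} shows that data can replace the pilot at small rates, but we have not determined the full region. We also leave open the right angle, obtuse angles below the threshold, and sensors with a higher SNR than the receiver. Theorem~\ref{thm:weak} gives only bounds in these cases. Finally, the proofs use Gaussian noise throughout, so they do not resolve the finite-alphabet problem of \cite{Chang}.

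\appendix
\section{Proof of Lemma \ref{lem:shift}}
For $u\in[0,1)$ let $\tau(u)=u/(\sigma(1-u))$, and define
\[
\hat B_u=(1-u)\sqrt\sigma\,\big(\xi_{\tau(u)}-\tau(u)\,\E Z\big).
\]
This centered Gaussian process has covariance $\min\{u,u'\}I$. It is therefore a standard Brownian motion. It generates the same filtration as $\xi_{\tau(u)}$, and $Z=\E Z+\sqrt\sigma\hat B_1$.

Put $\Psi_u=\Phi_{\tau(u)}/\sqrt\sigma$ and $\Psi=\Phi/\sqrt\sigma$. Define an adapted process by $a_0=0$ and $\dot a_u=(\Psi_u-a_u)/(1-u)$. Since $\Psi-\Psi_u=\Psi-a_u-(1-u)\dot a_u$, each path satisfies
\[
\frac{|\Psi-\Psi_u|^2}{(1-u)^2}=|\dot a_u|^2+\frac{\dd}{\dd u}\,\frac{|\Psi-a_u|^2}{1-u}.
\]
Integrating, and using $\dd\tau=\dd u/(\sigma(1-u)^2)$, we get
\[
\int_0^u|\dot a_{u'}|^2\,\dd u'+\frac{|\Psi-a_u|^2}{1-u}\le\frac{|\Phi|^2}{\sigma}+\int_0^\infty|\Phi-\Phi_\tau|^2\,\dd\tau .
\]
On the event $\mathcal G$ in the statement of the lemma, it follows that $\int_0^1|\dot a_u|^2\dd u\le\Lambda$ and $a_1=\Psi$.

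Set $\dot a$ to zero once its energy reaches $\Lambda$. This changes nothing on $\mathcal G$. By Girsanov's theorem, $\hat B+a$ is a standard Brownian motion under the measure with density $\exp\{-\int\dot a\cdot\dd\hat B-\frac12\int|\dot a|^2\dd u\}$. Consequently,
\[
\Prb[Z\in\mathcal A]\ge\E\Big[\mathbf 1_{\mathcal G}\exp\Big\{-\int_0^1\dot a_u\cdot\dd\hat B_u-\frac\Lambda2\Big\}\Big].
\]
The stochastic integral has mean zero and variance at most $\Lambda$. By Chebyshev's inequality, it exceeds $\sqrt{2\Lambda/\pi_0}$ with probability at most $\pi_0/2$. The lemma follows. \qed

\end{document}
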